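# A Polynomial-time M-estimator Framework for Group-sparse Regression and Bi-level Selection with Obliviously Replaced Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional regression, covariates are often recorded wrongly after the responses have been generated. We study the model in which each covariate vector is kept with probability $\alpha$ and is otherwise replaced by an arbitrary vector chosen without seeing the data. For coefficient vectors with at most $s$ active groups of size at most $d$, we construct a polynomial-time estimator with $\ell_2$ error of order
$$\sigma\sqrt{\frac Dn\Big(\frac1\alpha+\frac{\sigma}{\alpha^2\|\beta^*\|_2}\Big)},\qquad D=s(d+\log(np)).$$
The laws of the clean covariates and of the errors are unknown, and $\alpha$ may tend to zero. The clean covariates are centered and sub-Gaussian, with regular low-dimensional marginals. The errors need neither moments nor symmetry, and $\sigma$ bounds a quantile of their spread. We assume $\|\beta^*\|_2\gtrsim\sigma$ and $n\gtrsim\alpha^{-2}D\log(e+\|\beta^*\|_2/\sigma)+\alpha^{-1}\log^2(np)$. Tuning uses $s$, $\sigma$, a regularity constant, and $\alpha$ up to a factor of two. With $J$ groups of equal size, $2\le s\le J/8$ and $\log(np)\lesssim d+\log(J/s)$, the rate is minimax optimal. If also $n\gtrsim\alpha^{-2}D^2\log(np)$, a thresholding stage selects groups and variables exactly, under minimum signal conditions of order $\sigma/(\alpha\sqrt n)$ up to group-size and logarithmic factors.

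**Keywords:** Bi-level variable selection, Covariate contamination, High dimensionality, M-estimation, Minimax rate.

## 1 Introduction

Grouped covariates are common in high-dimensional data. A gene may enter a regression through a spline basis, and a pathway through its member genes. The group Lasso (Yuan and Lin, 2006) selects whole groups, while bi-level methods also select variables inside them. For uncontaminated data, optimal estimation rates and signal conditions are known (Lounici et al., 2011; Liu, Li, Zhang and Yin, 2025).

Luo and Gao (2019) proposed a two-stage M-estimator for bi-level selection when the errors or covariates are irregular. Like Loh (2017), they downweight large covariates, and their theory assumes that the linear model holds for the recorded covariates. Their Example 5.3 poses a harder problem: 20% of the covariate observations are replaced *after* the responses are generated. With Gaussian errors, the mean $\ell_2$ error of their best method is then 4.97, against about 1.6 without replacement. Remark 1 below shows that no choice of loss and weights in their class is Fisher consistent here. We ask whether any efficient method can remove this bias, and what the replacement must cost.

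Three lines of work bear on this question.

- *Adversarial outliers.* The minimax error contains a term proportional to the contamination fraction (Gao, 2020). Polynomial-time sparse estimators for a constant fraction use sample sizes quadratic in the sparsity (Balakrishnan et al., 2017; Liu, Shen, Li and Caramanis, 2020; Liu and Novikov, 2024). There is evidence that this is necessary (Brennan and Bresler, 2020).
- *Outliers in the responses only.* Consistency is possible (Bhatia et al., 2017; d'Orsi, Novikov and Steurer, 2021; Diakonikolas et al., 2026). These results need a clean design.
- *Mismatched records.* Here the wrong covariates have the same law as the clean ones. Slawski, Diao and Ben-David (2021) prove asymptotic normality of a global pseudo-likelihood maximizer, in fixed dimension with Gaussian design and errors. Slawski et al. (2023) allow a parametric model for the mismatch probability.

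In this paper the replacement vectors are arbitrary and may depend on the true coefficients. The chance that a row is clean, given its recorded covariates, is therefore an unknown function of $p$ variables. Nevertheless, under the design, signal and sample size conditions stated in the abstract, we obtain the minimax rate in polynomial time. No bias remains, the sample size is linear in the sparsity, and the clean rows may be a vanishing minority. When $\|\beta^*\|_2/\sigma\ge1/\alpha$, the rate is that of an oracle who knows which rows are clean.

The main idea is that replacement changes the modulus of a centered conditional characteristic function, but not its argument. Fitting the argument involves only three real nuisance parameters. The fit yields a nearly unbiased estimate of the indicator that a row is clean, and this estimate removes the outliers' bias from a redescending score.

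Several ingredients have precedents. Characteristic functions were used for regression by Chambers and Heathcote (1981), and for mixtures with symmetric errors by Butucea, Ngueyep Tzoumpe and Vandekerkhove (2017). Subtracting a loss evaluated at an independent response resembles the peer loss of Liu and Guo (2020). Our design condition and thin-slab initialization come from halfspace learning (Diakonikolas et al., 2020; Zhang, Shen and Awasthi, 2020). We filter covariates as in Pensia, Jog and Loh (2020) and Balakrishnan et al. (2017). The thresholding arguments follow Jain, Tewari and Kar (2014), Ndaoud (2020), and Liu, Li, Zhang and Yin (2025).

Section 2 sets up the framework and Section 3 states its statistical properties. Section 4 gives the algorithm, and Section 5 discusses its limits. The proofs are in the Appendix.

## 2 The M-estimator Framework

Suppose that $p\ge2$ covariates form $J$ non-overlapping groups of size at most $d$, and that
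$$y_i=x_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The pairs $(x_i,\epsilon_i)$ are i.i.d., and $\epsilon_i$ is independent of $x_i$. The set $S$ of groups with $\beta_j^*\ne0$ has at most $s$ elements. We observe only $y_i$ and
$$z_i=\iota_ix_i+(1-\iota_i)q_i.\tag{2}$$
Here the $\iota_i$ are i.i.d. Bernoulli$(\alpha)$, with $0<\alpha\le1$, and are independent of the pairs $(x_i,\epsilon_i)$. The vectors $q_1,\dots,q_n\in\mathbb R^p$ are *oblivious*: they are deterministic, or jointly independent of all $(x_i,\epsilon_i,\iota_i)$. They are otherwise unrestricted, and may depend on $\beta^*$ and on the laws of $x$ and $\epsilon$.

**Some More Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\mathrm i=\sqrt{-1}$. The part of $z_i$ in group $j$ is $z_{ij}$. Let $\|v\|_{(k)}$ be the largest norm of a restriction of $v$ to at most $k$ groups. Let $\beta^{G}_{\min}$ and $\beta^{I}_{\min}$ be the smallest nonzero group norm and the smallest nonzero absolute entry of $\beta^*$. Put
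$$\ell=d+\log(np),\qquad D=s\ell,\qquad r=\alpha^{-1}\sqrt{D/n}.$$

**Remark 1.** The loss of Luo and Gao (2019) is $\frac{w(z)}{v(z)}\,l\big((y-z^T\beta)v(z)\big)$, where $w,v>0$ and $l'$ is bounded, continuous and not identically zero. Take $x\sim N(0,I_p)$, $\epsilon\sim N(0,1)$, $\alpha<1$, and a unit vector $\beta^*$ supported on the first two coordinates. The expected gradients at $\beta^*$ under $q_i\equiv e_1$ and under $q_i\equiv0$ differ by
$$-(1-\alpha)w(e_1)\,E\,l'\big(v(e_1)(y-e_1^T\beta^*)\big)\,e_1,\qquad y\sim N(0,2).$$
As a function of $e_1^T\beta^*$, the expectation is a Gaussian convolution of a nonzero bounded function. It is analytic and cannot vanish on all of $[-1,1]$. So for some $\beta^*$, one of the two expected gradients is nonzero.

**The Proposed Framework.** Arrange the sample into $\lfloor n/3\rfloor$ independent *units* $(z,y,y',y'')$. Here $y'$ and $y''$ are the responses of two further observations, whose covariates are discarded. For a frequency $\omega>0$, write
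$$Ee^{\mathrm i\omega\epsilon}=\rho e^{\mathrm ia^*}\quad(\rho\ge0),\qquad b^*=\omega\beta^*,\qquad \zeta^*=Ee^{\mathrm i(x^Tb^*+a^*)}.$$
For $\theta=(b,a,\zeta)\in\mathbb R^p\times\mathbb R\times\mathbb C\cong\mathbb R^{p+3}$, define
$$W=e^{\mathrm i\omega y}-e^{\mathrm i\omega y'},\qquad N_\theta(z)=e^{\mathrm i(z^Tb+a)}-\zeta.$$
In a replaced row, $y$ and $y'$ have the same conditional law. With $\theta^*=(b^*,a^*,\zeta^*)$, this gives
$$E[W\mid\iota,z]=\iota\,\rho\,N_{\theta^*}(z).\tag{3}$$
Thus $E[W\mid z]$ is a nonnegative multiple of $N_{\theta^*}(z)$, whatever the $q_i$ are. The framework has three stages.

- *Phase Stage.* We fit $\theta^*$, starting from the bounded nonconvex loss $-\operatorname{Re}(W\overline{N_\theta})/|N_\theta|$. By (3), its conditional mean is minimized at $\theta^*$ for every $z$. From the fit we form
$$A=\operatorname{Re}\frac{W}{\hat\rho N_{\hat\theta}(z)},\qquad\text{so that}\quad E[A\mid\iota,z]\approx\iota.\tag{4}$$
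- *Correction Stage.* We run group-sparse redescending M-estimation, replacing each score $\phi(z,y)$ by
$$\phi^\sharp=\phi(z,y)+(A-1)\phi(z,y'').\tag{5}$$
In a replaced row, $\phi^\sharp$ has conditional mean exactly zero. This stage returns $\hat\beta$.
- *Hard-thresholding Stage.* We threshold first the groups and then the individual coefficients. This stage returns $\hat\beta^h$.

## 3 Statistical Properties

Fix $\kappa\in(0,1/10]$. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$.

**Assumption 1 (Covariates).** $Ex=0$, and for all orthonormal $u,v\in\mathbb R^p$:

1. $\|x^Tu\|_{\psi_2}\le1/\kappa$, and $x^Tu$ has a density bounded by $1/\kappa$;
2. $(x^Tu,x^Tv)$ has a density that is at least $\kappa$ on the disc of radius $\kappa$ about the origin.

For a suitable $\kappa$, this holds for centered Gaussian designs whose covariance eigenvalues are bounded above and below. It also holds for centered sub-Gaussian log-concave designs with such covariance. Neither the covariance nor the shape of the law is known to the estimator.

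**Assumption 2 (Errors and signal).** For some $\mu^*\in\mathbb R$ and $\sigma>0$,
$$P(|\epsilon-\mu^*|\le\sigma)\ge4/5\qquad\text{and}\qquad\|\beta^*\|\ge\kappa\sigma.$$

Every error law meets the first condition for some $\sigma$. In particular, the errors may be Cauchy, skewed, or partly gross outliers.

The estimators are given $\kappa$, $s$, $\sigma$ and a number $\bar\alpha\in[\alpha,2\alpha]$. If $\alpha\ge1/2$, one can take $\bar\alpha=1$. For fixed $\kappa$ they run in time polynomial in $n$ and $p$, counting real arithmetic operations and elementary function evaluations.

**Theorem 1.** *Suppose that (1), (2) and Assumptions 1 and 2 hold, and that*
$$n\ge C\,\frac{D}{\alpha^2}\log\Big(e+\frac{\|\beta^*\|}{\sigma}\Big)+\frac{\log^2(np)}{\alpha}.\tag{6}$$
*Then, with probability at least $1-1/n$,*
$$\|\hat\beta-\beta^*\|\le C\sigma\sqrt{\frac Dn\Big(\frac1\alpha+\frac{\sigma}{\alpha^2\|\beta^*\|}\Big)}.\tag{7}$$

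The first term in (7) is the error of an oracle who uses the roughly $\alpha n$ clean rows. The second is the price of not knowing which rows these are. Both are necessary, at every signal level allowed by Assumption 2.

**Theorem 2.** *Let all groups have size $d$, let $2\le s\le J/8$, and let $R\ge\kappa\sigma$. There are laws for $x$, $\epsilon$ and the $q_i$, satisfying the assumptions above, with the following property. For every estimator $\tilde\beta$, even one that knows these laws and $\alpha$, there is a $\beta^*$ with $\|\beta^*\|=R$ and at most $s$ active groups such that*
$$\|\tilde\beta-\beta^*\|\ge c\min\left\{R,\ \sigma\sqrt{\frac{s(d+\log(J/s))}{n}\Big(\frac1\alpha+\frac{\sigma}{\alpha^2R}\Big)}\right\}$$
*with probability at least $1/10$.*

In this setting, (7) is minimax optimal whenever (6) holds and $\log(np)\lesssim d+\log(J/s)$. If moreover $\|\beta^*\|\asymp\sigma$, the first term of (6) is necessary for a small relative error.

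**Remark 2.** The condition $\|\beta^*\|\ge\kappa\sigma$ cannot simply be dropped. Let $x_i,q_i\sim N(0,I_p)$, $\beta^*=Be_1$, $\epsilon\sim N(0,1-B^2)$ and $\sigma=2$. By Mehler's formula, the density of $(z,y)$ relative to the standard Gaussian law is $1+\alpha\sum_{k\ge1}B^kH_k(e_1^Tz)H_k(y)$, where the $H_k$ are the orthonormal Hermite polynomials. The choices $(\alpha,B)=(1/2,t)$ and $(1/4,2t)$ have the same $k=1$ term, and both densities are at least $1/2$. Their $\chi^2$ divergence is therefore $O(t^4)$. Since $\bar\alpha=1/2$ is valid for both, errors of order $n^{-1/4}$ are unavoidable.

Theorem 1 already gives bi-level selection under (6) alone. If $\beta^I_{\min}$ exceeds three times the bound (7), then thresholding $\hat\beta$ at twice that bound recovers the support. With a larger sample, weaker signals suffice.

**Theorem 3.** *Suppose that the conditions of Theorem 1 hold and that $\alpha^2n\ge CD^2\log(np)$. Let $0<\delta<1/2$, and use the threshold $\vartheta=C(\sigma/\bar\alpha)\sqrt{\log(sd/\delta)/n}$. If*
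$$\beta^G_{\min}\ge C\frac{\sigma}{\alpha}\sqrt{\frac{d+\log(np)}{n}}\qquad\text{and}\qquad\beta^I_{\min}\ge2\vartheta,$$
*then, with probability at least $1-\delta-2/n$, the estimator $\hat\beta^h$ has exactly the support of $\beta^*$ and satisfies $\|\hat\beta^h-\beta^*\|_\infty<\vartheta$.*

Remark 3 in the Appendix shows that both signal conditions have the optimal order in the setting of Theorem 2, when $\|\beta^*\|=\sigma$, $d\ge3$, $\ell\lesssim\log J$ and $\delta$ is fixed.

## 4 Implementation

The tuning constants below depend only on $\kappa$. The Appendix gives the order in which they are chosen.

**Averages.** Every average is computed on a fresh batch of $m$ units. Unless stated otherwise, $m=m_0=\lceil C_0D/\bar\alpha^2\rceil$. Set $w_i=0$ if $\max_j\|z_{ij}\|>C_1\sqrt\ell$. Choose the remaining weights $w_i\in[0,1]$ to maximize $\sum_iw_i$, up to additive error one, subject to
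$$\sum_iw_iz_{ij}z_{ij}^T\preceq Lm\,I\qquad\text{for all }j.\tag{8}$$
This semidefinite program does not involve the responses. For a real function $\phi$ of a unit, put
$$\hat E[\phi]=\frac1{\bar\alpha m}\sum_i\phi_i,\qquad \hat E[z\phi]=\frac1{\bar\alpha m}\sum_iw_iz_i\phi_i.$$

**Iterations.** The operator $\mathcal H$ keeps the $Ks$ groups of largest norm and leaves $(a,\zeta)$ unchanged. An *epoch* consists of $T$ updates. A *run* consists of $\lceil\log(e+\tau/\sigma)\rceil$ epochs with batch size $m_0$, where $\tau$ is defined in Step 1. These are followed by epochs with batch sizes $2m_0,4m_0,\dots$, for as long as the run uses at most $n/20$ units.

*Step 1 (scale).* On one batch, let $\tau$ be the median of $|y-y'|$ and let $\mu$ be the median of $y$. Set $\omega=c_0/\tau$.

*Step 2 (candidate directions).* Let $W^\circ$ denote $W$ at the frequency $\varepsilon_2\omega$. For each $k\in\{0,1,2,3\}$, start from $v_0=0$ and repeat the following for $0\le t<T_0$. Put $u_t=v_t/\|v_t\|$, or $u_t=e_1$ if $v_t=0$, and compute
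$$\hat g=\hat E\big[z\,\varepsilon_2^{-1}\operatorname{Re}(\mathrm i^kW^\circ)\,1\{|z^Tu_t|\le h_0\}\big],\qquad v_{t+1}=v_t+\hat g_{G_t}.$$
Here $G_t$ consists of the groups in the support of $v_t$ and the $K_0s$ largest groups of $\hat g$.

*Step 3 (Phase Stage).* Minimize $-\hat E[\operatorname{Re}(W\overline{N_\theta})/|N_\theta|]$ over a $\delta_0$-net of
$$\{(\lambda u,a,\zeta):\ u\text{ is one of the }u_t,\ |\lambda|\le1,\ 0\le a\le2\pi,\ |\zeta|\le1-c_2\}.$$
From the minimizer, perform a run of the update
$$\theta\leftarrow\mathcal H\big(\theta+\eta\hat E[X_\theta R_\theta]\big),\qquad R_\theta=\operatorname{Im}(W\overline{N_\theta}),\quad X_\theta=\operatorname{Im}(\overline{N_\theta}\,\nabla_\theta N_\theta).\tag{9}$$
The first $p$ coordinates of $X_\theta$ are $z$ times a bounded scalar, so they use the weighted average. The last three use the plain average. Call the result $\hat\theta$. On a fresh batch of size $m=\lfloor n/20\rfloor$, set $\hat\rho=|m^{-1}\sum_ie^{\mathrm i\omega y_i}|/|\hat\zeta|$. Define $A$ by (4).

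*Step 4 (Correction Stage).* Let
$$\chi(u)=\min\{1,(2-|u|/2)_+\},\qquad U=(y-z^T\beta-\mu)/h.$$
Start from $\beta=0$ and $h=\tau/\varepsilon_1^2$. One update is
$$\hat\nu=\frac{\hat E[(U\chi(U))^\sharp]}{\hat E[\chi(U)^\sharp]},\qquad \beta\leftarrow\mathcal H\Big(\beta+\eta h\,\hat E\big[z\,((U-\hat\nu)\chi(U))^\sharp\big]\Big).\tag{10}$$
While $h>\sigma/\varepsilon_1$, perform one epoch, and then set $\mu\leftarrow\mu+h\hat\nu$ and $h\leftarrow\max\{0.9h,\sigma/\varepsilon_1\}$. Finally, perform a run with $\mu$ and $h$ fixed. The result is $\hat\beta$.

*Step 5 (Hard-thresholding Stage).* Reset $\omega=1/(2\sigma)$. Repeat the search and the run of Step 3, fixing $b=\omega\hat\beta$ during the search, and call the result $\tilde\theta$. Take a fresh batch of size $m=\lfloor n/20\rfloor$ and put $K_1=K+3$. Compute the weights with (8) replaced by
$$\sum_iw_iz_iz_i^T\preceq Lm(I+F)\quad\text{for some symmetric }F\text{ with }\max_{j,j'}\|F_{jj'}\|\le\frac1{K_1s}.\tag{11}$$
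With $X_i$, $R_i$ and $N_i$ evaluated at $\tilde\theta$, put
$$\hat g=\frac1{\bar\alpha m}\sum_iw_iR_iX_i,\qquad\hat\Gamma=\frac1{\bar\alpha m}\sum_iw_i\operatorname{Re}(W_i/N_i)X_iX_i^T.$$
Starting from $\tilde\theta$, iterate
$$\theta\leftarrow\mathcal T\big(\theta+\eta[\hat g-\hat\Gamma(\theta-\tilde\theta)]\big)$$
for $\lceil C\log n\rceil$ steps. Here $\mathcal T$ deletes the groups of $b$ whose norm is below $\lambda_G=C_2\bar\alpha^{-1}\sqrt{\ell/n}$. To obtain $\hat\beta^h$, delete the entries of $b/\omega$ whose absolute value is below $\vartheta$.

If the sample is exhausted or a denominator vanishes, the algorithm returns zero.

## 5 Discussion

Obliviously replaced covariates are much less damaging than adversarial ones. Under Assumptions 1 and 2 and condition (6), they cause no asymptotic bias, even when they have high leverage and form most of the sample. Their cost, in the regime where Theorems 1 and 2 match, is that $n$ is replaced by the effective sample size $n\alpha^2/(\alpha+\sigma/\|\beta^*\|)$.

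The results are theoretical. Some constants come from a compactness argument, the algorithm splits the sample many times, and we make no claim about its numerical performance. The independence of $\iota_i$ from $(x_i,\epsilon_i)$ is essential to (3).

Three questions remain open. Can the logarithm of the signal-to-noise ratio be removed from (6)? Do efficient algorithms need $n\gtrsim\alpha^{-2}D$ when that ratio is large? Does Theorem 3 hold with $n$ linear in $D$?

## Appendix: Proofs

We condition on the $q_i$, and we analyze each average conditionally on the earlier batches. Put $\gamma=\alpha/\bar\alpha\in[1/2,1]$. A sum over $\mathcal I$ runs over the clean units of the current batch. For vectors in $\mathbb R^{p+3}$, the three nuisance coordinates are always included in $S$ and in $\|\cdot\|_{(k)}$.

The unit vectors with at most $K's$ active groups have a $1/4$-net, built support by support, of size at most $e^{CK'D}$. Besides the scalar inequalities of Hoeffding and Bernstein, we use two standard facts.

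- (Bousquet, 2002.) Let $Y_i\in\mathbb R^d$ be independent and centered, with $\|Y_i\|\le B$ and $\sum EY_iY_i^T\preceq VI$. Then $\|\sum Y_i\|\le C(\sqrt{V(d+t)}+Bt)$ with probability at least $1-e^{-t}$.
- (Tropp, 2012.) Let $Y_i$ be independent centered symmetric $k\times k$ matrices with $Y_i^2\preceq B_i^2$ for fixed $B_i$. Then $P(\|\sum Y_i\|\ge t)\le2k\exp\{-t^2/(8\|\sum B_i^2\|)\}$.

The proof of Theorem 1 rests on four lemmas. For $0<\upsilon\le1$, define
$$\xi(m,\upsilon)=\frac1\alpha\sqrt{\frac Dm}\,\min\Big\{1,\ \sqrt{\alpha+\upsilon}+\frac{\log(np)}{\sqrt m}\Big\}.$$

**Lemma 1.** *Fix $K',H\ge1$ and $\varepsilon>0$, and let $L$ be large enough in terms of $\varepsilon$ and $\kappa$. There is a constant $C'=C'(\kappa,K',H,\varepsilon,L)$ with the following property. Let $C'D/\alpha^2\le m\le n$, and let $\phi$ be a fixed function of a unit such that*
$$|\phi|\le H,\qquad E[\phi\mid\iota,z]=\iota M(z),\qquad E[\phi^2\mid\iota=0,z]\le H^2\upsilon.$$
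*Then, with probability at least $1-(np)^{-3}$,*
$$|\hat E[\phi]-\gamma EM(x)|\le C'\xi(m,\upsilon),$$
$$\|\hat E[z\phi]-\gamma E[xM(x)]\|_{(K's)}\le\varepsilon\|M(x)\|_{\psi_2}+C'\xi(m,\upsilon).$$

*Proof.* Since $E\phi^2\le H^2(\alpha+\upsilon)$, the first bound follows from Hoeffding's and Bernstein's inequalities.

For the second, choose $C_1$ so that, with probability at least $1-(np)^{-5}$, all clean units satisfy $\max_j\|x_{ij}\|\le C_1\sqrt\ell$. If $Z$ is a product of two functions of $x$ with $\psi_2$ norm at most one, then $E|\iota Z|^k\le\alpha k!C^k$. Bernstein's inequality gives
$$P\Big(\Big|\sum_{\mathcal I}Z_i-\alpha mEZ\Big|>t\alpha m\Big)\le2e^{-ct^2\alpha m},\qquad0<t\le1.\tag{12}$$
By (12) and a net, we may assume that
$$\sum_{\mathcal I}(x_i^Tv)^2\le C\alpha m\quad\text{for all unit }v\text{ with at most }K's\text{ groups}.\tag{13}$$

The weights $w_i'=\max\{(1-C\alpha/L)w_i,\iota_i\}$ are then feasible for (8). Comparing $\sum w_i'$ with $\sum w_i$ yields
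$$\sum_{\mathcal I}(1-w_i)\le C\alpha m/L.\tag{14}$$
Write $M_i=M(x_i)$ and $\bar M=\|M(x)\|_{\psi_2}$. The fourth moment bound gives $E[M^21\{|M|>L^{1/4}\bar M\}]\le CL^{-1/2}\bar M^2$. Apply (14) to the terms with $|M_i|\le L^{1/4}\bar M$, and (12) to the others. With probability at least $1-2e^{-c\alpha m/L}$, all weights satisfying (14) obey
$$\sum_{\mathcal I}(1-w_i)M_i^2\le CL^{-1/2}\alpha m\bar M^2.\tag{15}$$

Now decompose
$$\sum_iw_iz_i\phi_i=\sum_{\mathcal I}x_iM_i-\sum_{\mathcal I}(1-w_i)x_iM_i+\sum_iw_iz_i(\phi_i-\iota_iM_i).$$
We bound each sum in $\|\cdot\|_{(K's)}$. By (12) and a net, the first is within $\varepsilon\alpha m\bar M/2$ of $\alpha mE[xM]$. By (13), (15) and Cauchy–Schwarz, the second is at most $CL^{-1/4}\alpha m\bar M\le\varepsilon\alpha m\bar M/2$.

Given all $(\iota_i,z_i)$, the weights are fixed, and the terms of the third sum are independent and centered. Consider its part in group $j$. By (8), Hoeffding's inequality and a net, its norm is at most $CH\sqrt{Lm\ell}$. Its terms have norm at most $CH\sqrt\ell$, and its covariance is at most $H^2(C\alpha+L\upsilon)mI$. Bousquet's inequality therefore also bounds its norm by
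$$CH\big(\sqrt{L(\alpha+\upsilon)m\ell}+\sqrt\ell\log(np)\big).$$
Both bounds hold for all $j$ with probability at least $1-(np)^{-5}$. Multiplying the smaller by $\sqrt{K's}/(\bar\alpha m)$ completes the proof. ∎

The next lemma describes the population geometry of the Phase Stage. We choose $a^*$ modulo $2\pi$ to be nearest to $a$, and write
$$\Delta(z)=|z^T(b-b^*)|+\|\theta-\theta^*\|,\qquad\Phi_\theta=N_\theta/|N_\theta|,$$
$$V(\theta)=E\operatorname{Re}\big(N_{\theta^*}(x)\overline{\Phi_\theta(x)}\big),\qquad\Gamma_\theta=E[X_\theta(x)X_\theta(x)^T].$$

**Lemma 2.** *Suppose $\|b^*\|\ge c_1$, where $c_1>0$ depends only on $\kappa$. There is a constant $c_2>0$ such that $|\zeta^*|\le1-2c_2$. For $|\zeta|\le1-c_2$, the following hold.*

*(i) The quantities $|N_{\theta^*}-N_\theta|$, $\operatorname{Im}(N_{\theta^*}\overline{N_\theta})$ and $X_\theta^T(\theta^*-\theta)$ are $O(\Delta(z))$, and the last two differ by $O(\Delta(z)^2)$.*

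*(ii) If $\|\theta-\theta^*\|\le c$, then the eigenvalues of $\Gamma_\theta$ lie in $[c,C]$.*

*(iii) $V(\theta^*)-V(\theta)\le C\|\theta-\theta^*\|^2$. For each $\varepsilon>0$ there is $c(\varepsilon,\kappa)>0$ such that $V(\theta^*)-V(\theta)\ge c(\varepsilon,\kappa)$ whenever $\|\theta-\theta^*\|\ge\varepsilon$ and $\|b-b^*\|\le2$.*

*Proof.* Part (i) follows from Taylor's formula for $e^{\mathrm it}$ and the identity $\operatorname{Im}(N_{\theta^*}\overline{N_\theta})=\operatorname{Im}((N_{\theta^*}-N_\theta)\overline{N_\theta})$.

All the lower bounds use one compactness argument. Put $t^*=x^Tb^*+a^*$. Consider $EF(x^Tu,t^*)$, where $\|u\|\le2$ and $F\ge0$ is $2\pi$-periodic in its second argument. Suppose that $F$ is jointly continuous in its arguments and in further parameters that range over a compact set. Take a plane containing $b^*$ and $u$, with first axis along $b^*$. Assumption 1 gives
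$$EF(x^Tu,t^*)\ge\kappa\int_{x\in\mathbb R^2,\ \|x\|\le\kappa}F(x^Tu,Bx_1+a^*)\,dx,\qquad B=\|b^*\|.$$
As $B\to\infty$, the integral converges, uniformly in the parameters, to the one in which $t^*$ is averaged over $[0,2\pi]$ independently of $x$. It is therefore continuous on a compact parameter set with $B\in[c_1,\infty]$. It has a positive lower bound as soon as it never vanishes.

In each application below, vanishing forces a real-analytic identity on the disc. The identity then extends to all $x\in\mathbb R^2$, or to all $(x,t^*)$ when $B=\infty$.

First, $1-|\zeta^*|=E[1-\cos(t^*-\arg\zeta^*)]$, and the integrand is not identically zero. This gives $c_2$. From now on we treat $\zeta^*$ as a free parameter with $|\zeta^*|\le1-2c_2$.

For (ii), take a unit direction $v=(u,a_1,\zeta_1)$. With $t=x^Tb+a$,
$$X_\theta^Tv=(x^Tu+a_1)\{1-\operatorname{Re}(\zeta e^{-\mathrm it})\}-\operatorname{Im}(\zeta_1e^{-\mathrm it})+\operatorname{Im}(\zeta_1\bar\zeta).\tag{16}$$
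This gives the upper bound, and also $\|\Gamma_\theta-\Gamma_{\theta^*}\|\le C\|\theta-\theta^*\|$. So it suffices to prove the lower bound at $\theta^*$. Suppose that (16) vanishes identically there. The factor in braces is at least $2c_2$ and the last two terms are bounded, so $u=0$. The oscillating part then gives $\zeta_1=-\mathrm ia_1\zeta^*$, and the constant part gives $a_1(1-|\zeta^*|^2)=0$. Thus $v=0$, a contradiction.

For (iii), note that
$$V(\theta^*)-V(\theta)=\tfrac12E\big[|N_{\theta^*}|\,|\Phi_{\theta^*}-\Phi_\theta|^2\big],\qquad|N_{\theta^*}|\ge2c_2.$$
The upper bound follows from (i). For the lower bound, take $u=b-b^*$ and suppose $\Phi_\theta\equiv\Phi_{\theta^*}$. A continuous argument of $\Phi_\theta$ is
$$t+\operatorname{Im}\log(1-\zeta e^{-\mathrm it})=t-\sum_{k\ge1}k^{-1}\operatorname{Im}(\zeta^ke^{-\mathrm ikt}).$$
The arguments for $\theta$ and $\theta^*$ differ by a constant in $2\pi\mathbb Z$. The series are bounded, so $b=b^*$. Comparing constant Fourier coefficients gives $a=a^*$ modulo $2\pi$, and comparing first coefficients gives $\zeta=\zeta^*$. ∎

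**Lemma 3.** *Consider updates $\theta\leftarrow\mathcal H(\theta+\eta\hat g)$ toward a target $\theta^*$ supported on $S$. Suppose that, whenever $\|\theta-\theta^*\|\le\varepsilon\le1$, an update with batch size $m$ satisfies*
$$\|\hat g-\Gamma(\theta^*-\theta)\|_{(2Ks)}\le\tfrac14\lambda_-\|\theta-\theta^*\|+\xi_m.$$
*Here $\Gamma$ is symmetric with eigenvalues in $[\lambda_-,\lambda_+]$, and may change between updates. Suppose also that $\xi_m$ is non-increasing, that $\xi_{2m}\ge\xi_m/2$, and that*
$$c\min\{1,\sigma/\|\beta^*\|\}\le\xi_{m_0}\le\lambda_-\varepsilon/8.$$
*Let $\eta\le1/\lambda_+$, and let $K,T$ be large enough in terms of $\eta\lambda_-$. Assume (6) and $\tau\asymp\|\beta^*\|$. If the initial error is at most $\varepsilon$, then it stays at most $\varepsilon$. It is at most $3\varepsilon/4$ after an epoch, and $O(\xi_n)$ after a run.*

*Proof.* Let $v=\theta+\eta\hat g$, and let $G$ be the union of $S$ and the retained groups. Then
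$$\|v_G-\theta^*\|\le(1-\tfrac34\eta\lambda_-)\|\theta-\theta^*\|+\eta\xi_m.$$
If a group of $S$ is deleted, then at least $(K-1)s$ groups outside $S$ are retained, each of at least the same norm. The deleted part of $v_S$ therefore has norm at most $(K-1)^{-1/2}\|v_G-\theta^*\|$. For large $K$,
$$\|\mathcal H(v)-\theta^*\|\le(1-\tfrac12\eta\lambda_-)\|\theta-\theta^*\|+2\eta\xi_m.$$
So the error stays at most $\varepsilon$. For large $T$, an epoch divides it by four and adds at most $4\xi_m/\lambda_-\le\varepsilon/2$.

After the initial epochs of a run, the error is at most $(e+\tau/\sigma)^{-1}+O(\xi_{m_0})=O(\xi_{m_0})$. Since $\xi_{2m}\ge\xi_m/2$, induction shows that it is $O(\xi_m)$ after the epoch with batch size $m$, with a uniform constant. By (6), the last batch has size at least $cn$. ∎

**Lemma 4.** *Suppose $c_1\le\|b^*\|\le1$, and $|Ee^{\mathrm i\omega'\epsilon}|\ge1/2$ for all $0\le\omega'\le\omega$. Given $\delta_0\in(0,1)$, the constants in Step 2, followed by $L$ and $C_0$, can be chosen with the following property. On the events of Lemma 1, some $u_t$ satisfies $\sin\angle(u_t,b^*)<\delta_0$.*

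*Proof.* Let $u^*=b^*/\|b^*\|$. Apply (3) at the frequency $\varepsilon_2\omega$, and use $Ex=0$ and Taylor's formula. For one of the four values of $k$,
$$E[\varepsilon_2^{-1}\operatorname{Re}(\mathrm i^kW^\circ)\mid\iota,z]=\iota\big\{\lambda z^Tu^*+O\big(\varepsilon_2(1+(z^Tu^*)^2)\big)\big\},\qquad c_1/3\le\lambda\le1.$$
For a unit vector $u$, put
$$g(u)=\gamma\lambda E[x\,(x^Tu^*)1\{|x^Tu|\le h_0\}].$$
Then $\|g(u)\|\le C$. Cauchy–Schwarz and the upper density bound give $|u^Tg(u)|\le Ch_0^{3/2}$.

Suppose $\sin\angle(u,u^*)\ge\delta_0$ and $h_0\le\kappa/2$. In the plane of $u$ and $u^*$, with first axis $u$, integrate over $[-h_0,h_0]\times[-\kappa/2,\kappa/2]$. This gives
$$u^{*T}g(u)\ge ch_0\delta_0^2=:8\Lambda.$$
Choose $h_0$ so that $Ch_0^{3/2}\le\Lambda\le1$. Let $Q$ be a constant with $Q\ge1+\sup_u\|g(u)\|$, and take $K_0,T_0\ge Q^2/\Lambda^2$. Next choose $\varepsilon_2$ so that the Taylor remainder contributes at most $\Lambda/2$. For large $L$ and $C_0$, Lemma 1 gives $\|\hat g-g(u_t)\|_{(K_0T_0s)}\le\Lambda$.

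It follows that $\|\hat g_{G_t}\|\le Q$ and $\|\hat g_{S\setminus G_t}\|\le Q/\sqrt{K_0}\le\Lambda$. If no $u_t$ has the required property, then for all $t<T_0$,
$$u^{*T}v_{t+1}\ge u^{*T}v_t+6\Lambda,\qquad\|v_{t+1}\|^2\le\|v_t\|^2+4\Lambda\|v_t\|+Q^2.$$
By induction, $6\Lambda t\le\|v_t\|\le2\Lambda t+Q\sqrt t$. This is false at $t=T_0$. ∎

**Proof of Theorem 1**

We choose the constants in the following order:

1. $c_0,c_1,c_2,C_1$;
2. $\eta,K,T$, and the radii $\varepsilon_0,\varepsilon_1$;
3. $\delta_0$, and then the constants of Step 2;
4. $L$, and then $C_0$;
5. the constant in (6).

Lemma 1 is used $O(n)$ times. We work on the intersection of its events and of the three elementary events used below for $\tau$, $\mu$ and $\hat\rho$. This intersection has probability at least $1-1/n$.

*Step 1.* The density of $y$ is at most $1/(\kappa\|\beta^*\|)$, so $P(|y-y'|\le\kappa\|\beta^*\|/5)\le0.4$. Assumptions 1 and 2 give
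$$P(|y-y'|\le C\|\beta^*\|)\ge0.6,\qquad P(|y-\mu^*|\le C\|\beta^*\|)\ge0.7.$$
By Hoeffding's inequality, $\tau\asymp\|\beta^*\|$ and $|\mu-\mu^*|\le C\|\beta^*\|$.

For small $c_0$ we have $\omega\sigma\le1/2$ and $c_1\le\|b^*\|\le\kappa$, where we take $c_1\le\kappa/2$. Hence $|\zeta^*|\ge E\cos(x^Tb^*)\ge1/2$. Moreover,
$$|Ee^{\mathrm i\omega'\epsilon}|\ge\tfrac45\cos\tfrac12-\tfrac15>\tfrac12\qquad\text{for }0\le\omega'\le1/(2\sigma).\tag{17}$$

*Steps 2 and 3.* By Lemma 4, the net contains a point within $C\delta_0$ of $\theta^*$. By (3) and Lemma 1, the empirical loss is within $C\xi(m_0,1)$ of $-\gamma\rho V(\theta)$ on the whole net. Lemma 2(iii) then places the minimizer within $\varepsilon_0$ of $\theta^*$.

Let $\|\theta-\theta^*\|\le\varepsilon_0\le c_2$. By (3) and Lemma 2(i), the average in (9) estimates
$$\gamma\rho\,\Gamma_\theta(\theta^*-\theta)+O(\|\theta-\theta^*\|^2),$$
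and the corresponding function $M$ satisfies $\|M(x)\|_{\psi_2}\le C\|\theta-\theta^*\|$. By Lemmas 1 and 2(ii), Lemma 3 applies with $\xi_m=C\xi(m,1)$. Hence $\|\hat\theta-\theta^*\|\le Cr$.

Since $Ee^{\mathrm i\omega y}=\rho\zeta^*$ and $|\zeta^*|\ge1/2$, Hoeffding's inequality gives $|\hat\rho-\rho|\le Cr$. By (6), $r$ is as small as we wish. Therefore
$$|A|\le C,\qquad E[A\mid\iota,z]=\iota(1+e_A(z)),\qquad\|e_A(x)\|_{\psi_2}\le Cr.\tag{18}$$

*Step 4.* We maintain the invariant
$$\|\beta-\beta^*\|\le\varepsilon_1h,\qquad|\mu-\mu^*|\le h,\qquad\sigma\le\varepsilon_1h.\tag{19}$$
It holds initially if $\varepsilon_1$ is small. Put
$$u=\frac{\beta^*-\beta}{h},\qquad t_0=\frac{\mu^*-\mu}{h},\qquad Z=\frac{\epsilon-\mu}{h},\qquad\upsilon=\min\Big\{1,\frac{h}{\|\beta^*\|}\Big\}.$$
In a clean row, $U$ equals $U_0=Z+x^Tu$.

Let $\varphi$ be bounded by a constant and supported in $[-4,4]$. Put $\bar\varphi(z)=E\varphi((y''-z^T\beta-\mu)/h)$, with $z$ held fixed. By (5), (18) and the independence of $y''$,
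$$E[\varphi(U)^\sharp\mid\iota,z]=\iota\big\{E_Z\varphi(Z+z^Tu)+e_A(z)\bar\varphi(z)\big\}.\tag{20}$$
The density bound on $y$ gives
$$|\bar\varphi(z)|\le C\upsilon,\qquad E[(\varphi(U)^\sharp)^2\mid\iota=0,z]\le C\upsilon.$$
Thus Lemma 1 applies with this $\upsilon$. Define
$$\bar\xi_m=\xi(m,\upsilon)+\upsilon\|e_A(x)\|_{\psi_2}.$$
Its first term is small by the choice of $C_0$, and its second by (6) and (18).

We first control $\hat\nu$. For small $\varepsilon_1$, we have $|U_0-t_0|\le0.02$ with probability at least $0.79$, and $\chi(U_0)=1$ on that event. Also $|t-t_0|\chi(t)\le3$ for all $t$. Hence $\nu=E[U_0\chi(U_0)]/E\chi(U_0)$ satisfies
$$|\nu-t_0|\le\frac{0.02+3\times0.21}{0.79}<0.85.$$
By (20) and Lemma 1, $|\hat\nu-\nu|\le C\bar\xi_m\le0.05$. So
$$|\hat\nu-t_0|\le0.9,\qquad|\hat\nu|\le1.9.\tag{21}$$

Next take $\varphi(t)=(t-\hat\nu)\chi(t)$, and let $F(t)=E\varphi(Z+t)$. By (21), $-3\le\varphi'\le1$ almost everywhere, and $\varphi'=1$ on $(-2,2)$. Consequently
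$$F(x^Tu)=F(0)+k(x)\,x^Tu,$$
where $-3\le k(x)\le1$ always, and $k(x)\ge\frac45-\frac35=\frac15$ when $|x^Tu|\le1/2$. Since $Ex=0$,
$$E[xF(x^Tu)]=\Gamma u,\qquad\Gamma=E[k(x)xx^T].$$
For unit $v$ and small $\varepsilon_1$,
$$C\ge v^T\Gamma v\ge\tfrac15E(x^Tv)^2-4E\big[(x^Tv)^21\{|x^Tu|>1/2\}\big]\ge c.$$

Furthermore, $EF(x^Tu)=(\nu-\hat\nu)E\chi(U_0)=O(\bar\xi_m)$, so $|F(0)|\le C(\|u\|+\bar\xi_m)$. The function in braces in (20) thus has $\psi_2$ norm at most $C(\|u\|+\bar\xi_m)$. By Lemma 1, Lemma 3 applies to $\beta/h$, with matrix $\gamma\Gamma$, radius $\varepsilon_1$ and $\xi_m=C\bar\xi_m$.

After an epoch, $\|\beta-\beta^*\|\le\frac34\varepsilon_1h$. By (21), the new center is within $0.9h$ of $\mu^*$. So (19) survives the reduction of $h$. The value $h=\sigma/\varepsilon_1$ is reached after $O(\log(e+\|\beta^*\|/\sigma))$ epochs. By (6), all batches of size $m_0$ together use at most $n/20$ units, so the sample suffices.

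In the final run, $\upsilon\le C\sigma/\|\beta^*\|$. Lemma 3 gives
$$\|\hat\beta-\beta^*\|\le C\sigma\bar\xi_n\le C\sigma r\Big(\sqrt{\alpha+\upsilon}+\frac{\log(np)}{\sqrt n}+\upsilon\Big).$$
Since $\upsilon\le\sqrt\upsilon$ and $\log(np)/\sqrt n\le\sqrt\alpha$, this is (7). ∎

**Proof of Theorem 2**

Let $x_i$ and $q_i$ be independent $N(0,I_p)$ vectors. Let $\epsilon$ have density $f=0.9f_0+0.1f_1$, where $f_0$ is the $N(0,\sigma^2/4)$ density and $f_1(t)=e^{-|t|/R}/(2R)$. Assumptions 1 and 2 hold.

For every $\beta$ of norm $R$, the response has the same marginal density $g$. The Laplace component gives $g(y)\ge cR^{-1}e^{-|y|/R}$. Under the law $P_\beta$ of one observation, $z\sim N(0,I_p)$, and $y$ given $z$ has density
$$\alpha f(y-z^T\beta)+(1-\alpha)g(y).$$

Let $\|\beta\|=\|\beta'\|=R$. A shift by $t$ has Kullback–Leibler divergence $2t^2/\sigma^2$ under $f_0$, and at most $t^2/(2R^2)$ under $f_1$. By joint convexity,
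$$\mathrm{KL}(P_\beta,P_{\beta'})\le C\alpha\|\beta-\beta'\|^2/\sigma^2.$$
For a second bound, use $R\ge\kappa\sigma$ to obtain
$$\int\frac{f'(y-t)^2}{g(y)}\,dy\le CRe^{|t|/R}\int f'(u)^2e^{|u|/R}\,du\le\frac{CR}{\sigma^3}e^{|t|/R}.$$
If $\alpha\le1/2$, bounding the divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_\beta,P_{\beta'})\le\frac{C\alpha^2R}{\sigma^3}E\Big[(z^T(\beta-\beta'))^2e^{(|z^T\beta|+|z^T\beta'|)/R}\Big]\le\frac{C\alpha^2R}{\sigma^3}\|\beta-\beta'\|^2.$$
Combining the two bounds, and using only the first when $\alpha>1/2$, we get
$$\mathrm{KL}(P_\beta,P_{\beta'})\le\frac{C\|\beta-\beta'\|^2}{\sigma_{\rm eff}^2},\qquad\sigma_{\rm eff}^2=\sigma^2\Big(\frac1\alpha+\frac{\sigma}{\alpha^2R}\Big).\tag{22}$$

Consider unit vectors supported on at most $s-1$ of the groups $2,\dots,J$. They contain a $c$-separated set $\mathcal U$ with $|\mathcal U|\ge3$ and $\log|\mathcal U|\ge cs(d+\log(J/s))$. Indeed, take the larger of a sphere packing within $s-1$ fixed groups and a Varshamov–Gilbert packing of group supports.

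Use the hypotheses $\sqrt{R^2-t^2}\,e_1+tu$, for $u\in\mathcal U$, where $e_1$ lies in the first group and
$$t=c\min\big\{R,\ \sigma_{\rm eff}\sqrt{\log|\mathcal U|/n}\big\}.$$
By (22), their $n$-sample divergences are at most $\frac1{10}\log(|\mathcal U|-1)$. Every test among them therefore errs with probability at least $1/10$ under some hypothesis (Tsybakov, 2009, Theorem 2.5). The hypotheses are $ct$-separated, and the theorem follows. ∎

**Remark 3.** In the same model take $R=\sigma$, $d\ge3$ and $\alpha^2n\ge CD$.

First place one entry of size $t=c(\sigma/\alpha)\sqrt{\log J/n}$ in any one of the groups $2,\dots,J$, and put the remaining norm on $e_1$. By (22) and the same testing bound, group selection fails with probability at least $1/10$.

Next fix $s$ groups, each with first entry $\sqrt{(\sigma^2-t^2)/s}$. Place one further entry $t=c(\sigma/\alpha)\sqrt{\log(sd)/n}$ in any of their other $s(d-1)$ positions. Variable selection then fails with probability at least $1/10$, although the active groups are known and satisfy the group condition of Theorem 3.

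**Proof of Theorem 3**

At $\omega=1/(2\sigma)$ we have $\|b^*\|\ge\kappa/2\ge c_1$, and (17) gives $\rho\ge1/2$. By Theorem 1, $\|\omega\hat\beta-b^*\|\le Cr\le\delta_0$. Lemma 2 needs no upper bound on $\|b^*\|$, so the analysis of the search and the run in Step 3 applies again. It gives $\|\tilde\theta-\theta^*\|\le Cr$.

Call a vector *sparse* if it has at most $K_1s$ active groups, and put $\varsigma=1/(\alpha\sqrt n)$. The sample size condition makes $\sqrt D\,r$ as small as we wish, and gives
$$r^2\sqrt{\log(np)}\le\varsigma.\tag{23}$$
Apart from the event involving $\delta$, the new events in this proof have total failure probability at most $1/n$.

*(i) The weights.* By (12) and a net, each block of $(\alpha m)^{-1}\sum_{\mathcal I}x_ix_i^T-Exx^T$ has norm at most $C\sqrt{\ell/(\alpha m)}\le1/(K_1s)$. The weights $\iota_i$ therefore satisfy (11) with $C\alpha$ in place of $L$. By convexity, the comparison that proved (14) applies again.

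Let $v$ be a sparse unit vector. By (11), (13), (16) and the truncation of large rows,
$$\sum_iw_i(X_i^Tv)^2\le Cm,\qquad\sum_{\mathcal I}(X_i^Tv)^2\le C\alpha m,\qquad|X_i^Tv|\le C\sqrt D\ \text{ if }w_i>0.\tag{24}$$
Write $\Delta_i=\Delta(z_i)$, evaluated at $\tilde\theta$. Then $\Delta_i\le C\sqrt D\,r$ whenever $w_i>0$. For the clean units,
$$\max_{\mathcal I}\Delta_i\le Cr\sqrt{\log(np)},\qquad\sum_{\mathcal I}\Delta_i^2\le C\alpha mr^2.\tag{25}$$

*(ii) The matrix.* Let $\bar\Gamma$ be the mean of $\hat\Gamma$ given all $(\iota_i,z_i)$. By (3) and Lemma 2(i),
$$\bar\Gamma=\frac{\rho}{\bar\alpha m}\sum_{\mathcal I}w_i(1+O(\Delta_i))X_iX_i^T.$$
Apply (12) and (15) with $M=X_{\tilde\theta}^Tv$, for $v$ in a net, and use Lemma 2(ii). This gives $c\le v^T\bar\Gamma v\le C$ for all sparse unit $v$, with constants that do not depend on $L$ or $K$.

From now on we condition on all $(\iota_i,z_i)$. By (24), Hoeffding's inequality and a net, $|v^T(\hat\Gamma-\bar\Gamma)v|\le C\sqrt D\,r$ for all sparse unit $v$. So the sparse eigenvalues of $\hat\Gamma$ also lie in $[c,C]$. Tropp's inequality and (24) give, simultaneously for all $j$,
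$$\|(\hat\Gamma-\bar\Gamma)_{S\cup\{j\},\,S\cup\{j\}}\|\le Cr\sqrt{\log(np)}.\tag{26}$$

*(iii) The oracle estimator.* Put
$$g^*=\hat g-\hat\Gamma(\theta^*-\tilde\theta)=\frac1{\bar\alpha m}\sum_iw_iX_i\big\{R_i-\operatorname{Re}(W_i/N_i)X_i^T(\theta^*-\tilde\theta)\big\}.$$
When $w_i>0$, the term in braces is bounded by a constant. By Lemma 2(i), its conditional mean is $\iota_iO(\Delta_i^2)$. By Cauchy–Schwarz and (23)–(25), the conditional mean of $g^*$ has $\|\cdot\|_{(K_1s)}$ norm at most $C\varsigma$.

Let $g^0$ be the centered part of $g^*$. By (24), $v^Tg^0$ is conditionally sub-Gaussian with parameter $C\varsigma$ for each fixed sparse unit $v$.

Define $\theta^{\mathcal O}$, supported on $S$, by $\theta^{\mathcal O}_S=\theta^*_S+\hat\Gamma_{SS}^{-1}g^*_S$. A net gives $\|\theta^{\mathcal O}-\theta^*\|\le Cr$. The vector $g^{\mathcal O}=\hat g-\hat\Gamma(\theta^{\mathcal O}-\tilde\theta)$ vanishes on $S$. By (23) and (26),
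$$\theta^{\mathcal O}_S-\theta^*_S=\bar\Gamma_{SS}^{-1}g^0_S+O(\varsigma),\qquad g_j^{\mathcal O}=g_j^0-\bar\Gamma_{jS}\bar\Gamma_{SS}^{-1}g_S^0+O(\varsigma)\quad(j\notin S),$$
with remainders measured in Euclidean norm. The matrices here are conditionally fixed and have bounded norm. Union bounds, with a net inside each group, give
$$\max_{j\notin S}\|g_j^{\mathcal O}\|+\max_{j\in S}\|b_j^{\mathcal O}-b_j^*\|\le C\varsigma\sqrt\ell.\tag{27}$$
Outside an event of probability $\delta$, they also give
$$\|b^{\mathcal O}-b^*\|_\infty\le C\varsigma\sqrt{\log(sd/\delta)}.\tag{28}$$

*(iv) Convergence to the oracle estimator.* Fix a small constant $\varepsilon$. Choose $C_2$, and then the constant in the condition on $\beta^G_{\min}$, so that (27) gives
$$\eta\|g_j^{\mathcal O}\|\le\varepsilon\lambda_G\quad(j\notin S),\qquad\lambda_G\le\varepsilon\|b_j^{\mathcal O}\|\quad(j\in S),$$
and so that $\|\tilde\theta-\theta^{\mathcal O}\|<\sqrt s\,\lambda_G$.

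Suppose that $v=\theta-\theta^{\mathcal O}$ has at most $(K+1)s$ groups and that $\|v\|<\sqrt s\,\lambda_G$. Put $v'=(I-\eta\hat\Gamma)v$. Before thresholding, the next iterate is $\theta^{\mathcal O}+v'+\eta g^{\mathcal O}$. Let $v^+$ be its difference from $\theta^{\mathcal O}$ after thresholding. Then $\|v_j^+\|\le(1-\varepsilon)^{-1}\|v_j'\|$ for every group, for the following reasons.

- If $j\in S$ is deleted, then $\|v_j^+\|=\|b_j^{\mathcal O}\|\le\|v_j'\|+\lambda_G\le\|v_j'\|+\varepsilon\|v_j^+\|$.
- If $j\notin S$ is retained, then $\lambda_G\le\|v_j^+\|\le\|v_j'\|+\varepsilon\lambda_G$.
- In all other cases, and on the nuisance coordinates, $v_j^+$ equals $v_j'$ or zero.

By (ii), $\|v'\|_{(2s)}\le(1-c)\|v\|$. For small $\varepsilon$ it follows that $\|v^+\|_{(2s)}\le(1-c/2)\|v\|<\sqrt s\,\lambda_G$. Fewer than $s$ groups outside $S$ can therefore survive. Hence $v^+$ has at most $2s$ groups, and $\|v^+\|\le(1-c/2)\|v\|$.

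By induction, after $\lceil C\log n\rceil$ iterations we have $\|\theta-\theta^{\mathcal O}\|\le\varsigma$. With (28) and $\omega^{-1}=2\sigma$, this gives $\|b/\omega-\beta^*\|_\infty<\vartheta$. Since $\beta^I_{\min}\ge2\vartheta$, the final thresholding keeps exactly the nonzero entries of $\beta^*$. ∎
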